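\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{On the Largest Variance of a Rank Correlation Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stepanov (2025c) introduced a weighted version $r_n$ of the Kendall correlation coefficient and expressed the limit of $nVar(r_n)$ through multiple integrals. We find all the values that this limit can take. For distributions with continuous marginals they fill the interval $[0,128/81]$, and we describe every distribution that attains the maximum. For absolutely continuous distributions they fill the open interval $(0,128/81)$. We deduce that $r_n$ is asymptotically minimax: among all rank correlation coefficients obtained by averaging over triples of observations, a class containing those of Kendall and Spearman, it has the smallest worst-case variance. This property determines its limiting kernel uniquely.
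\end{abstract}

\section{Introduction}
Let $Z=(X,Y)$ be a random vector with distribution function $F$, survival function $\bar F(x,y)=P(X>x,Y>y)$ and continuous marginal distribution functions $H$ and $G$, and let $Z_i=(X_i,Y_i)$, $i\geq 1$, be independent copies of $Z$. We write $\mathcal F$ for the class of all such $F$, and $\mathcal F_{ac}$ for its absolutely continuous members.

Arrange $Z_1,\ldots,Z_n$ in increasing order of the first coordinate, and denote the second coordinates (the concomitants) by $Y_{[1]},\ldots,Y_{[n]}$. For $j<i$, put $s_{ji}=\operatorname{sign}(Y_{[i]}-Y_{[j]})$. The Kendall and Spearman coefficients are
$$
\tau_n=\frac{2}{n(n-1)}\sum_{j<i}s_{ji},\qquad \rho_{n,S}=\frac{6}{n^3-n}\sum_{j<i}(i-j)s_{ji};
$$
for this form of $\rho_{n,S}$, see Durbin and Stuart (1951). They estimate $\tau=4EF(X,Y)-1$ and $\rho_S=12E[H(X)G(Y)]-3$. A third theoretical coefficient,
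$$
r=6E[F(X,Y)-H(X)G(Y)]=\frac{3\tau-\rho_S}{2},
$$
is due to Stepanov (2025b), who estimated it by $\tilde r_n=(3\tau_n-\rho_{n,S})/2$. Stepanov (2025c) then proposed the estimator
$$
r_n=\frac{6}{n(n-1)(2n-1)}\sum_{j<i}(n-i+j)s_{ji},
$$
which gives the largest weights to neighboring concomitants.

The main result of Stepanov (2025c), Theorem~2.2 there, is an expansion
\begin{equation}\label{1.1}
Var(r_n)=\frac{\sigma^2(F)}{n}+O\left(\frac1{n^2}\right)\qquad (F\in\mathcal F_{ac}),
\end{equation}
where $\sigma^2(F)$ is given as a sum of multiple integrals with different signs. As Remark~2.1 of that paper points out, the formula does not even display the sign of $\sigma^2(F)$. It was evaluated for the Farlie--Gumbel--Morgenstern family, and simulations for three families suggested that $r_n$ is less variable than $\tau_n$ and $\rho_{n,S}$ unless the dependence is strong. Three questions remain. Can $\sigma^2(F)$ vanish? How large can it be? Does $r_n$ have an advantage that is not tied to a parametric family?

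General theory gives only partial answers. Asymptotic normality of statistics of this kind goes back to Hoeffding (1948); see Gr\"ubel (2022) and Baringhaus and Gr\"ubel (2026) for the modern treatment by permutation patterns. Daniels and Kendall (1947) proved that $nVar(\tau_n)\leq 2(1-\tau^2)$. Once $r_n$ is written as a $U$-statistic, Hoeffding's inequality gives the analogous bound $\sigma^2(F)\leq 3(1-r^2)$, and so the universal constant $3$. Pinelis (2007) showed that the asymptotic variances of $\tau_n$ and $\rho_{n,S}$ are positive on $\mathcal F_{ac}$, but this does not exclude cancellation in $3\tau_n-\rho_{n,S}$. Koike and Hofert (2020) proposed comparing measures of concordance by their best and worst asymptotic variances. Their canonical estimators are means of independent terms computed with known marginals, and are not rank statistics.

In this paper, we answer the three questions. In Section~2, we state that the sharp upper bound for $\sigma^2(F)$ is $128/81=1.5802\ldots$, give the extremal distributions and the exact range of $\sigma^2$, and formulate the minimax property of $r_n$. Two examples follow. The proofs are collected in Section~3 (Appendix).

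\section{Coefficients of Degree Three, Results and Examples}

The weights in $r_n$ depend on the whole sample, which makes it awkward to work with pairs of observations. This dependence disappears if we pass to triples. Three points without ties, read from left to right, form one of the six patterns $123$, $132$, $213$, $231$, $312$, $321$, according to the ranks of their second coordinates. Any function $k$ of the pattern is thus a symmetric kernel $k(z_1,z_2,z_3)$. We set it equal to zero when there are ties.

\medskip
\noindent{\bf Rank Correlation Coefficients of Degree Three}\ For a function $k$ of the pattern and $n\geq3$, let
$$
U_n(k)=\binom n3^{-1}\sum_{i<j<l}k(Z_i,Z_j,Z_l),\qquad \sigma_k^2(F)=9\,Var\big(E[k(Z_1,Z_2,Z_3)\mid Z_1]\big).
$$
Then $nVar(U_n(k))\to\sigma_k^2(F)$. Let $\mathcal K$ be the four-parameter class of all real $k$ with $k(123)=1$ and $k(321)=-1$. These two conditions say that $U_n(k)=\pm1$ under perfect monotone dependence. For $k\in\mathcal K$, we call $U_n(k)$ a rank correlation coefficient of degree three.

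Define $k_e\in\mathcal K$ by
$$
k_e(132)=k_e(213)=e,\qquad k_e(231)=k_e(312)=-e.
$$
In this notation, the representations of Hoeffding (1948) read
$$
\tau_n=U_n(k_{1/3}),\qquad \rho_{n,S}=U_n(k_{(n-1)/(n+1)}),
$$
and hence $\tilde r_n=U_n(k_{1/(n+1)})$. The kernel $K=k_0$ plays the central role below. It equals $1$ if all three pairs are concordant, $-1$ if all three are discordant, and $0$ otherwise.

\subsection{Results}

From now on, $\sigma^2(F)$ stands for $\sigma_K^2(F)$. The first theorem shows that this agrees with (\ref{1.1}), and makes the remainder explicit and uniform on $\mathcal F$. It is a preparatory result, obtained by standard $U$-statistic methods. Put
$$
\Lambda(x,y)=F(x,y)+\bar F(x,y)-H(x)G(y)-E[G(Y)I(X>x)]-E[H(X)I(Y>y)],
$$
where $I$ denotes the indicator.

\begin{theorem}\label{t1}
Let $F\in\mathcal F$ and $n\geq 3$. Then
$$
r_n=U_n(k_{1/(2n-1)}),\qquad r=EK(Z_1,Z_2,Z_3),\qquad \sigma^2(F)=36\,Var(\Lambda(X,Y)),
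$$
and
$$
\left|Var(r_n)-\frac{\sigma^2(F)}{n}\right|\leq\frac{9}{n(n-1)}.
$$
\end{theorem}

Our main result is the following.

\begin{theorem}\label{t2}
For every $F\in\mathcal F$,
$$
\sigma^2(F)\leq\frac{128}{81}.
$$
Equality holds if and only if, for some $s\in[0,1/3]$, the variable $U=H(X)$ and one of the variables $V=G(Y)$, $V=1-G(Y)$ satisfy almost surely
\begin{equation}\label{2.1}
V=\begin{cases}2s+\frac23-U,& s\leq U\leq s+\frac23,\\ U,&\text{otherwise.}\end{cases}
\end{equation}
Moreover,
$$
\{\sigma^2(F):F\in\mathcal F\}=\left[0,\frac{128}{81}\right],\qquad \{\sigma^2(F):F\in\mathcal F_{ac}\}=\left(0,\frac{128}{81}\right).
$$
\end{theorem}

Theorems~\ref{t1} and \ref{t2} give, for all $n\geq3$,
$$
\left|\sup_F Var(r_n)-\frac{128}{81n}\right|\leq\frac{9}{n(n-1)},
$$
where the supremum may be taken over $\mathcal F$ or over $\mathcal F_{ac}$. The next theorem says that every other kernel leads to a larger constant.

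\begin{theorem}\label{t3}
For every $k\in\mathcal K$,
$$
\sup_{F\in\mathcal F_{ac}}\sigma^2_k(F)=\max_{F\in\mathcal F}\sigma_k^2(F)\geq\frac{128}{81},
$$
and the inequality is strict unless $k=K$.
\end{theorem}

In particular, among the combinations $\lambda\tau_n+(1-\lambda)\rho_{n,S}$, $\lambda\in\mathbb R$, the worst-case asymptotic variance is smallest for $\lambda=3/2$ only. This is the combination that defines $r$. As in Stepanov (2025c), the coefficients being compared have a common normalization but estimate different parameters.

\begin{remark}
Since $|r_n-U_n(K)|\leq 1/(2n-1)$, the central limit theorem of Hoeffding (1948) shows that $\sqrt n(r_n-r)$ converges in distribution to $N(0,\sigma^2(F))$. By Theorem~\ref{t2}, this limit is non-degenerate for all $F\in\mathcal F_{ac}$. Further, if $u$ is the standard normal quantile of order $1-\varepsilon/2$, then the interval
$$
r_n\pm\frac{8\sqrt2}{9}\cdot\frac{u}{\sqrt n}
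$$
covers $r$ with limiting probability at least $1-\varepsilon$ for every $F\in\mathcal F$. No constant smaller than $8\sqrt2/9$ has this property, even on $\mathcal F_{ac}$.
\end{remark}

\begin{remark}
Join two observations by an edge when they are concordant. The asymptotic variance of $\tau_n$ then corresponds to the variance of the degrees of a graph, whose maximum is known; see Ahlswede and Katona (1978) and Bell (1992). The distributions (\ref{2.1}) produce graphs of the same type as their extremal graphs. For $r_n$, however, the degree of a vertex is replaced by the number of triangles minus the number of independent triples containing it, and those results do not apply.
\end{remark}

\subsection{Examples}

The first example checks Theorem~\ref{t1} against a known value. The second is used in the proofs.

\medskip
\noindent{\bf Example~2.1}\ Take the Farlie--Gumbel--Morgenstern copula $F(x,y)=xy+txy(1-x)(1-y)$, $|t|\leq1$. With $\tilde x=x-1/2$ and $\tilde y=y-1/2$, we have, up to an additive constant,
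$$
\Lambda(x,y)=\tilde x\tilde y+t\left[2\tilde x^2\tilde y^2-\frac{\tilde x^2+\tilde y^2}{3}\right].
$$
Under $F$, the first term has variance $1/144-t^2/1296$, the expression in brackets has variance $7/16200$, and their covariance is $-t/2700$. Hence $\sigma^2(F)=1/4-7t^2/180$, the value found in Stepanov (2025c).

\medskip
\noindent{\bf Example~2.2}\ Let $a\in[0,1]$ and $b=1-a$. Let $X$ be uniform on $[0,1]$, and put $Y=X$ if $X\leq a$ and $Y=1+a-X$ if $X>a$. Denote the distribution function of $(X,Y)$ by $F_a$. A triple has pattern $123$ if at most one of its points lies on the decreasing segment, $132$ if two do, and $321$ if all three do.

Take $k\in\mathcal K$ and write $e=k(132)$. Then $Ek(z,Z_1,Z_2)$ equals $1-b^2+eb^2$ on the increasing segment and $a^2+2abe-b^2$ on the decreasing one. Therefore,
\begin{equation}\label{2.2}
\sigma_k^2(F_a)=9ab\,[1-a^2+eb(1-3a)]^2.
\end{equation}
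The cases $e=0$, $1/3$ and $1$ are shown in Table~2.1.

\begin{table}[ht]
\begin{center}
{\em Table~2.1 Limits of $n$ times the variance under $F_a$.}

\vspace*{1ex}
\begin{tabular}{|cccccc|}
\hline
 & formula & $a=1/6$ & $a=1/4$ & $a=1/3$ & $a=1/2$\\
\hline
$r_n$ & $9ab(1-a^2)^2$ & 1.1815 & 1.4832 & 1.5802 & 1.2656\\
\hline
$\tau_n$ & $16ab^3$ & 1.5432 & 1.6875 & 1.5802 & 1.0000\\
\hline
$\rho_{n,S}$ & $36ab^5$ & 2.4113 & 2.1357 & 1.5802 & 0.5625\\
\hline
\end{tabular}
\end{center}
\end{table}

Thus the worst-case constant is at least $27/16$ for $\tau_n$ and at least $3125/1296$ for $\rho_{n,S}$. The last column shows that $r_n$ can be the most variable of the three under moderate dependence (there $r=3/8$). Its advantage in Theorem~\ref{t3} therefore does not hold for each $F$ separately.

\medskip
{\bf Conclusion}\ We have determined the exact range of the asymptotic variance of $r_n$. It is positive for every absolutely continuous distribution and never exceeds $128/81$. The maximum is attained only by the singular distributions described in Theorem~\ref{t2}. Every rank correlation coefficient of degree three whose kernel differs from the limiting kernel of $r_n$ has a larger worst-case asymptotic variance.

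\section{Appendix}

Throughout, we write
$$
\gamma(z)=EK(z,Z_1,Z_2),\qquad \varphi(z)=3(\gamma(z)-E\gamma(Z)).
$$
For a function $\psi$ and a set $A$ in the plane, $E\psi$, $E[\psi;A]$ and $P(A)$ mean $E\psi(Z)$, $E[\psi(Z)I(Z\in A)]$ and $P(Z\in A)$. Also, $\psi^\pm=\max(\pm\psi,0)$. Thus $E\varphi=0$ and $E\varphi^2=\sigma^2(F)$.

\begin{proof}[Proof of Theorem~\ref{t1}]
On the observations with $X$-ranks $j<i<l$, the kernel $K$ equals $(s_{ji}+s_{il})/2$. Two ranks $j<i$ are adjacent in exactly $(j-1)+(n-i)$ triples. Hence
$$
\sum_{j<i}(n-i+j)s_{ji}=2\binom n3U_n(K)+\binom n2\tau_n,
$$
and so
$$
r_n=\frac{2(n-2)U_n(k_0)+3U_n(k_{1/3})}{2n-1}=U_n(k_{1/(2n-1)}).
$$

Next, for three points without ties,
$$
K(z_1,z_2,z_3)=\sum I(x_j<x_i)\,[I(y_j<y_i)-I(y_l<y_i)],
$$
where $(i,j,l)$ runs over the permutations of $(1,2,3)$. Indeed, if $x_1<x_2<x_3$, the terms with $i=1$ vanish, those with $i=3$ cancel, and $I(y_1<y_2)-I(y_3<y_2)$ remains. Taking the expectation in all three points gives $E\gamma=r$. Taking it in two of them gives $\gamma=2\Lambda+2EF(X,Y)$. Therefore,
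\begin{equation}\label{3.1}
\varphi=6(\Lambda-E\Lambda),
\end{equation}
and $\sigma^2(F)=36\,Var(\Lambda(X,Y))$.

By the Hoeffding decomposition (see Lee (1990), Section~1.6), for a bounded symmetric kernel $k$ of degree three there are $\delta_1,\delta_2,\delta_3\geq0$ such that $\sigma_k^2=9\delta_1$, $Var(k(Z_1,Z_2,Z_3))=3\delta_1+3\delta_2+\delta_3$ and
$$
Var(U_n(k))=\frac{9\delta_1}{n}+\frac{18\delta_2}{n(n-1)}+\frac{6\delta_3}{n(n-1)(n-2)}.
$$
For $|k|\leq1$ this yields
\begin{equation}\label{3.2}
\sigma_k^2\leq3,\qquad 0\leq Var(U_n(k))-\frac{\sigma_k^2}{n}\leq\frac{6}{n(n-1)}.
\end{equation}
Let $e=1/(2n-1)$. The map $k\mapsto\sigma_k$ is a seminorm and $|k_e-K|\leq e$, so $|\sigma_{k_e}-\sigma_K|\leq\sqrt3\,e$. Hence $|\sigma_{k_e}^2-\sigma_K^2|\leq6e\leq3/(n-1)$. It remains to apply (\ref{3.2}) to $k_e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
For any function $k$ of the pattern,
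\begin{equation}\label{3.3}
\frac{\sigma_k^2(F)}9=E[k(Z_1,Z_2,Z_3)k(Z_1,Z_4,Z_5)]-[Ek(Z_1,Z_2,Z_3)]^2.
\end{equation}
This quantity depends only on the copula of $F$, that is, on the distribution of $(H(X),G(Y))$. The integrands are bounded and are continuous except at ties, which have probability zero. Hence $\sigma_k^2$ is continuous on the set of copulas with respect to weak convergence. That set is compact, so $\sigma_k^2$ attains its maximum on $\mathcal F$.

We study a maximizer of $\sigma^2$ with the help of two propositions. For a bounded measurable function $\psi$, put
$$
L_\psi(z)=E[\psi(Z_1)K(z,Z_1,Z_2)].
$$
If $E\psi=0$, then
\begin{equation}\label{3.4}
EL_\psi=E(\psi\gamma)=\tfrac13E(\psi\varphi).
\end{equation}
Let $N_z$ and $D_z$ be the sets of points that are, respectively, concordant and discordant with $z$. Since the marginals are continuous, $P(N_z)+P(D_z)=1$. For a measurable partition of the plane into sets $A$ and $B$, put
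$$
a=P(A),\quad b=P(B),\quad \alpha(z)=P(A\cap D_z),\quad \beta(z)=P(B\cap N_z).
$$

\begin{proposition}\label{p1}
Let $F\in\mathcal F$ and $\nu\geq0$. Suppose that $\psi$ is bounded, $E\psi=0$ and, almost surely, $\psi\geq\nu$ on $A$ and $\psi\leq-\nu$ on $B$. Then, for every $z$,
$$
L_\psi(z)\leq E\psi^+-\nu\,[a\beta(z)+b\alpha(z)].
$$
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{p1}]
We omit $z$ from $N_z$, $D_z$, $\alpha(z)$, $\beta(z)$, and write $\psi_i=\psi(Z_i)$. The kernel $K(z,Z_1,Z_2)$ can equal $1$ only if $Z_1,Z_2\in N$, and it can equal $-1$ only if $Z_1,Z_2\in D$. By symmetry,
\begin{align*}
2L_\psi(z)&=E[(\psi_1+\psi_2)K(z,Z_1,Z_2)]\\
&\leq E[(\psi_1+\psi_2)^+I(Z_1,Z_2\in N)]+E[(\psi_1+\psi_2)^-I(Z_1,Z_2\in D)].
\end{align*}
Let $J$ be the indicator of the event that one of $Z_1,Z_2$ lies in $A$ and the other in $B$. The assumptions give $(\psi_1+\psi_2)^\pm\leq\psi_1^\pm+\psi_2^\pm-\nu J$. Hence
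$$
L_\psi(z)\leq P(N)E[\psi^+;N]+P(D)E[\psi^-;D]-\nu[(a-\alpha)\beta+\alpha(b-\beta)].
$$
Since $E\psi^-=E\psi^+$, we have $E[\psi^+;N]\leq E\psi^+-\nu\alpha$ and $E[\psi^-;D]\leq E\psi^+-\nu\beta$. Also, $P(N)\geq\beta$ and $P(D)\geq\alpha$. The sum of the first two terms is therefore at most $E\psi^+-2\nu\alpha\beta$. The last term equals $-\nu(a\beta+b\alpha)+2\nu\alpha\beta$, and the claim follows.
\end{proof}

The second proposition is the first-order condition for a maximum. Reweighting an extremal object in this way is a standard device in extremal graph theory; compare Razborov (2007).

\begin{proposition}\label{p2}
If $F$ maximizes $\sigma^2$ on $\mathcal F$, then $\varphi^2+12L_\varphi=5\sigma^2(F)$ almost surely.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{p2}]
Let $w$ be bounded and measurable, with $Ew=0$. For small $|\varepsilon|$, the relation $dF^{\varepsilon}=(1+\varepsilon w)\,dF$ defines a member of $\mathcal F$. By (\ref{3.3}), $\sigma^2(F^\varepsilon)/9$ is a polynomial in $\varepsilon$, and its derivative at zero must vanish.

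In the first term of (\ref{3.3}), the variable $Z_1$ contributes $E(w\gamma^2)$ to this derivative. Each of the other four variables contributes $E(wL_\gamma)$, where $L_\gamma=r\gamma+L_\varphi/3$. The second term contributes $-6rE(w\gamma)$. Using $Ew=0$, we get
$$
0=E\left[w\left(\gamma^2-2r\gamma+\tfrac43L_\varphi\right)\right]=\tfrac19E[w(\varphi^2+12L_\varphi)].
$$
As $w$ is arbitrary, $\varphi^2+12L_\varphi$ is almost surely constant. By (\ref{3.4}), its mean is $5\sigma^2(F)$.
\end{proof}

\noindent{\it Two inequalities for a maximizer.} Let $F$ be any maximizing copula, and write $\sigma^2=\sigma^2(F)$. Formula (\ref{2.2}) with $a=1/3$ shows that $\sigma^2\geq128/81$. In particular, $\sigma>6/5$. Put $m=E\varphi^+$. Then $m=E|\varphi|/2\leq\sigma/2$, so $5\sigma^2-12m>0$. Define
$$
\mu=\sqrt{5\sigma^2-12m},\qquad A=\{\varphi>0\},\qquad B=\{\varphi\leq0\}.
$$
Proposition~\ref{p1} with $\nu=0$ gives $L_\varphi\leq m$. By Proposition~\ref{p2}, it follows that $|\varphi|\geq\mu>0$ almost surely. Replacing $Y$ by $1-Y$ changes the sign of $\varphi(Z)$ and preserves $\sigma^2$, $m$ and $\mu$. We may thus assume that $0<a\leq1/2$.

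We can now use Proposition~\ref{p1} for $\varphi$ again, this time with $\nu=\mu$. Together with Proposition~\ref{p2}, it gives the first inequality:
\begin{equation}\label{3.5}
\varphi^2\geq\mu^2+12\mu(a\beta+b\alpha)\quad\text{almost surely.}
\end{equation}
Put
$$
p=E[\beta;A],\qquad q=E[\alpha;B],\qquad \Delta=aE[\beta;B]+bE[\alpha;A].
$$
Here $p$ (respectively, $q$) is the probability that $Z_1\in A$, $Z_2\in B$ and the two points are concordant (respectively, discordant). So $p+q=ab$ and
\begin{equation}\label{3.6}
E(a\beta+b\alpha)=ap+bq+\Delta=a^2b+(b-a)q+\Delta.
\end{equation}

Next take $\psi=b$ on $A$ and $\psi=-a$ on $B$. Then $E\psi=0$, $E\psi^+=ab$ and $E(\psi\varphi)=m$. Since $b\geq a$, Proposition~\ref{p1} applies with $\nu=a$. Taking expectations and using (\ref{3.4}) and (\ref{3.6}), we obtain
$$
m+3a(b-a)q+3a\Delta\leq3ab(1-a^2).
$$
Let us write
$$
a=\frac13+\xi,\qquad m=\frac{16}{27}+\eta.
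$$
Then $-1/3<\xi\leq1/6$, and in this range $\xi+3\xi^2\leq1/4$. Since
$$
3ab(1-a^2)=\frac{16}{27}+\frac49\xi-4\xi^2+\xi^3+3\xi^4,
$$
we arrive at the second inequality:
\begin{equation}\label{3.7}
\eta+(1-6\xi)aq+3a\Delta\leq\frac49\xi-\frac{15}4\xi^2.
\end{equation}
Note also that $\sigma^2\geq128/81$ implies
\begin{equation}\label{3.8}
\mu^2\geq\frac{64}{81}-12\eta.
\end{equation}

\noindent{\it The case $\xi>0$ is impossible.} Suppose that $0<\xi\leq1/6$. Then
$$
a^2b=\frac2{27}+\frac\xi3-\xi^3>\frac2{27}.
$$
Taking expectations in (\ref{3.5}) and using (\ref{3.6}), we get $\sigma^2\geq5\sigma^2-12m+12\mu a^2b$, that is, $m\geq\sigma^2/3+\mu a^2b$. If $\eta\leq0$, then $\mu\geq8/9$ by (\ref{3.8}), and
$$
m>\frac{128}{243}+\frac89\cdot\frac2{27}=\frac{16}{27},
$$
a contradiction. So $\eta>0$. The right-hand side of (\ref{3.7}) never exceeds $16/1215$, and hence
\begin{equation}\label{3.9}
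0<\eta\leq\frac{16}{1215}.
\end{equation}
The inequality $(8/9-15\eta/2)^2\leq64/81-12\eta$ holds for $0\leq\eta\leq16/675$. Thus (\ref{3.8}) and (\ref{3.9}) give
\begin{equation}\label{3.10}
\mu\geq\frac89-\frac{15}2\eta>0.
\end{equation}
The right-hand side of (\ref{3.7}) is also at most $\frac49\xi(1-6\xi)$. Since $\eta>0$, we must have $0<1-6\xi<1$. Dividing by $1-6\xi$, we find that $aq\leq\frac49\xi-\eta$. Consequently,
\begin{equation}\label{3.11}
ap=a^2b-aq\geq\frac2{27}-\frac\xi9-\xi^3+\eta>0.
\end{equation}

We now bound $E\varphi^2$ from below on $A$ and on $B$ separately. By (\ref{3.5}),
$$
E[\varphi^2;A]\geq a(5\sigma^2-12m)+12\mu ap.
$$
Since $(|\varphi|-8/9)^2\geq0$ and $E[|\varphi|;B]=m$,
$$
E[\varphi^2;B]\geq\frac{16}9m-\frac{64}{81}b.
$$
The left-hand sides add up to $\sigma^2$. As $5a>1$ and $\sigma^2\geq128/81$, it follows that
\begin{align*}
0&\geq(5a-1)\frac{128}{81}-12am+\frac{16}9m-\frac{64}{81}b+12\mu ap\\
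&=-\frac{64}{81}+\frac{128}{81}\xi-\frac{20}9\eta-12\xi\eta+12\mu ap.
\end{align*}
Multiplying (\ref{3.10}) and (\ref{3.11}), we get
$$
12\mu ap\geq\frac{64}{81}-\frac{32}{27}\xi-\frac{32}3\xi^3+4\eta+10\xi\eta+90\xi^3\eta-90\eta^2.
$$
Therefore,
$$
0\geq\frac{32}{81}\,\xi\,(1-27\xi^2)+\eta\left(\frac{16}9-2\xi-90\eta+90\xi^3\right).
$$
But $1-27\xi^2\geq1/4$, and by (\ref{3.9}) the last bracket is at least $\frac{16}9-\frac13-\frac{32}{27}=\frac7{27}$. Both terms are positive, which is the required contradiction.

\medskip
\noindent{\it The value of the maximum.} We now know that $\xi\leq0$. Then $b\geq2/3$, and $\eta\leq0$ by (\ref{3.7}). From $b\mu\leq E[|\varphi|;B]=m$ we get $\mu\leq8/9$. Hence
$$
\frac{640}{81}\leq5\sigma^2=\mu^2+12m\leq\frac{640}{81}+12\eta.
$$
Thus $\eta=0$ and $\sigma^2=128/81$, which proves the upper bound. Returning to (\ref{3.7}), we also find that $\xi=q=\Delta=0$.

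\medskip
\noindent{\it The extremal distributions.} The equalities $\xi=q=\Delta=0$ say that $a=1/3$ and that, almost surely,
\begin{equation}\label{3.12}
Z_1\text{ and }Z_2\text{ are discordant if and only if both lie in }B.
\end{equation}
Recall that $F$ is a copula. For almost every $z=(x,y)\in A$ we have $P(D_z)=0$, and so $x=F(x,y)=y$. For almost every $z=(x,y)\in B$, the sets $N_z$ and $A$ differ by a set of probability zero, and so
$$
F(x,y)=P(Z\in A,\,X<x)=P(Z\in A,\,Y<y),\qquad x+y-2F(x,y)=\frac23.
$$
The first pair of equalities shows that $F$ takes the same value at any two such points that are discordant. By (\ref{3.12}), $F$ is then almost surely equal on $B$ to a constant $s\in[0,1/3]$. Hence $x+y=2s+2/3$, $x\geq s$ and $y\geq s$ almost surely on $B$, which gives $s\leq x\leq s+2/3$. As $b=2/3$, the events $\{Z\in B\}$ and $\{s\leq X\leq s+2/3\}$ coincide almost surely. This is (\ref{2.1}). The alternative $V=1-G(Y)$ accounts for the reflection made above.

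Conversely, under (\ref{2.1}) the vector $(U,V)$ satisfies (\ref{3.12}), with $B$ the decreasing segment and $b=2/3$. Then $\gamma=1-b^2=5/9$ on $A$ and $\gamma=a^2-b^2=-1/3$ on $B$. So $\sigma^2=9\cdot\frac29\cdot\left(\frac89\right)^2=\frac{128}{81}$.

\medskip
\noindent{\it Positivity on $\mathcal F_{ac}$.} Following the idea of Pinelis (2007), we take a mixed difference over a rectangle. In our case this difference has no fixed sign, so the rectangle has to be placed where the density is large.

A distribution in $\mathcal F_{ac}$ is absolutely continuous with respect to the product of its marginals, so its copula has a density. We may therefore suppose that $F$ is a copula with density $f$. By (\ref{3.1}) and the identity $\bar F(x,y)=1-x-y+F(x,y)$,
\begin{equation}\label{3.13}
\varphi(x,y)=12F(x,y)-6xy+\varphi_1(x)+\varphi_2(y)
\end{equation}
on the unit square, for some functions $\varphi_1$ and $\varphi_2$.

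Suppose that $\sigma^2(F)=0$. Since $f$ integrates to one, the set $S=\{f\geq1,\ \varphi=0\}$ has positive Lebesgue measure. Choose $z_0\in S\cap(0,1)^2$ that is a density point of $S$ and a Lebesgue point of $f$. For small $\varepsilon>0$, the part of $z_0+[-\varepsilon,\varepsilon]^2$ outside $S$ has area less than $\varepsilon^2$. Hence there is a point $z\in z_0+[-\varepsilon,0]^2$ such that all four vertices of the square $R_\varepsilon=z+[0,\varepsilon]^2$ lie in $S$. The mixed difference of (\ref{3.13}) over these vertices gives
$$
0=12\int_{R_\varepsilon}f(x,y)\,dxdy-6\varepsilon^2.
$$
So the mean of $f$ over $R_\varepsilon$ is $1/2$. But this mean tends to $f(z_0)\geq1$ as $\varepsilon\to0$. The contradiction shows that $\sigma^2(F)>0$.

\medskip
\noindent{\it The ranges.} By (\ref{2.2}), the distributions $F_a$, $0\leq a\leq1/3$, give all values in $[0,128/81]$. The absolutely continuous copulas form a convex set, so their image under the continuous map $\sigma^2$ is an interval. They are also dense among all copulas: it suffices to spread the mass of each cell of a fine square grid uniformly over that cell. The interval thus has endpoints $0$ and $128/81$. We have just excluded the first endpoint, and the second is excluded because the distributions (\ref{2.1}) are singular.
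\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
The supremum over $\mathcal F_{ac}$ equals the maximum over $\mathcal F$ by the continuity, compactness and density established above. By (\ref{2.2}), for every $k\in\mathcal K$,
$$
\sigma_k^2(F_{1/3})=\frac{128}{81},\qquad \frac{d}{da}\sigma_k^2(F_a)\Big|_{a=1/3}=-\frac{64}9\,k(132).
$$
The maximum is therefore at least $128/81$, and it is larger if $k(132)\neq0$.

For signs $\epsilon_1,\epsilon_2\in\{-1,1\}$, let $T(x,y)=(\epsilon_1x,\epsilon_2y)$ and
$$
k'(z_1,z_2,z_3)=\epsilon_1\epsilon_2\,k(Tz_1,Tz_2,Tz_3).
$$
Then $k'\in\mathcal K$, and $\sigma_{k'}^2$ has the same maximum on $\mathcal F$ as $\sigma_k^2$. For the three non-trivial choices of signs, $k'(132)$ equals $k(213)$, $-k(231)$ and $-k(312)$. Hence the maximum can equal $128/81$ only if $k$ vanishes on all four non-monotone patterns, that is, only if $k=K$. For $k=K$ it does equal $128/81$, by Theorem~\ref{t2}.
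\end{proof}

\section*{References}
{\small
\begin{description}

\item Ahlswede, R., Katona, G.O.H. (1978).\ Graphs with maximal number of adjacent pairs of edges, {\it Acta Mathematica Academiae Scientiarum Hungaricae}, {\bf 32}, 97--120.

\item Baringhaus, L., Gr\"ubel, R. (2026).\ Pattern-based tests for two-dimensional copulas, {\it Preprint}, arXiv:2605.13710.

\item Bell, F.K. (1992).\ A note on the irregularity of graphs, {\it Linear Algebra and its Applications}, {\bf 161}, 45--54.

\item Daniels, H.E., Kendall, M.G. (1947).\ The significance of rank correlations where parental correlation exists, {\it Biometrika}, {\bf 34}, 197--208.

\item Durbin, J., Stuart, A. (1951).\ Inversions and rank correlation coefficients, {\it Journal of the Royal Statistical Society}, Ser. B, {\bf 13} (2), 303--309.

\item Gr\"ubel, R. (2022).\ Ranks, copulas, and permutons, {\it Preprint}, arXiv:2206.12153.

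\item Hoeffding, W. (1948).\ A class of statistics with asymptotically normal distribution, {\it Annals of Mathematical Statistics}, {\bf 19} (3), 293--325.

\item Koike, T., Hofert, M. (2020).\ Comparison of correlation-based measures of concordance in terms of asymptotic variance, {\it Preprint}, arXiv:2006.13975.

\item Lee, A.J. (1990).\ {\it U-Statistics: Theory and Practice}, Marcel Dekker, New York.

\item Pinelis, I. (2007).\ On the non-degeneracy of Kendall's and Spearman's correlation coefficients, {\it Preprint}, arXiv:0711.3400.

\item Razborov, A.A. (2007).\ Flag algebras, {\it Journal of Symbolic Logic}, {\bf 72} (4), 1239--1282.

\item Stepanov, A. (2025b).\ Comparison of correlation coefficients, {\it Sankhya A}, {\bf 87} (1), 191--218.

\item Stepanov, A. (2025c).\ On rank correlation coefficients, {\it Preprint}, arXiv:2506.06056.

\end{description}
}

\end{document}
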